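# How many pairs can L-BFGS discard under a majorize-minimize line search? The critical exponent for strictly convex criteria of two variables is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Chouzenoux, Moussaoui and Idier [3] designed a majorize-minimize (MM) line search for barrier functions. Their convergence results for BFGS and L-BFGS assume strong convexity. We show that whether this assumption can be relaxed depends on the number $\ell_k$ of old secant pairs discarded by iteration $k$.

Consider a strictly convex $C^2$ criterion with a compact level set, and initial matrices whose spectra lie in a fixed positive interval. The method converges if $\ell_k=O(k^\theta)$, with $\theta<1/2$ for two variables, or $\theta<1/(6n)$ for $n\ge3$ variables. Conversely, suppose that at least one pair is kept and that eventually $\ell_k\ge k^\theta$, with $\theta>1/2$. Then there are a smooth strictly convex criterion of two variables with a logarithmic barrier, admissible majorants and a starting point for which the iterates tend to a nonstationary point. This covers every fixed memory, every fixed number of MM sub-iterations, and both the identity and the usual scaled initial matrices.

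## 1. Problem Statement

Quasi-Newton methods minimize a criterion $F$ on a subset of $\mathbb R^n$, $n\ge2$, by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad g_k=\nabla F(x_k).$$
The matrix $H_k$ is built from the pairs $s_j=x_{j+1}-x_j$, $y_j=g_{j+1}-g_j$. BFGS uses all past pairs, and L-BFGS only the latest ones. The closest known results are the following.

- With Wolfe steps, BFGS converges on smooth convex criteria with a bounded level set (Powell [8]). Complexity bounds without strong convexity are given in [5].
- Under strong convexity, BFGS converges with backtracking [2], and L-BFGS converges with Wolfe steps [7].
- Under strong convexity, both methods converge with the MM line search [3, Th. 3.3 and 3.4]. This search extends that of [6], and does not enforce the Wolfe curvature condition.
- Failures are known for L-BFGS on nonconvex [4] and nonsmooth convex [1] criteria, and for BFGS on nonsmooth convex ones [11].

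We ask how far the results of [3] extend to the setting of Powell's theorem.

**Assumption 1.1.** *$F$ is convex and $C^2$ on an open convex set, and $\mathcal L_0=\{x\mid F(x)\le F(x_0)\}$ is compact. We fix $L$ such that $\nabla^2F\preceq LI$ on $\mathcal L_0$.*

### 1.1. The MM line search

In [3], $F$ is the sum of a smooth term and a barrier for linear constraints. Let $f(\alpha)=F(x_k+\alpha d_k)$, and let $\bar\alpha$ be the step that reaches the boundary. Starting from $\alpha^0=0$, one takes for $\alpha^{j+1}$ the minimizer of a majorant of $f$ tangent at $\alpha^j$. The step is $\alpha_k=\alpha^J$, for a fixed $J\ge1$.

Each majorant is a convex quadratic plus a nonnegative multiple of $-\log(\bar\alpha-\alpha)$. Its second derivative at $\alpha^j$ lies between two fixed positive multiples of $\|d_k\|^2$ [3, Ass. 2.1]. We call such majorants *admissible*.

**Lemma 1.1.** *Step size bounds* [3, Th. 3.1, Prop. 3.2 and 3.3, Lem. 3.8, eq. (3.8)]

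*Let $\sigma_k=-g_k^Ts_k$. Under assumption 1.1, for descent directions and admissible majorants, there are $c_1,c_2,c_3>0$ such that*
$$F(x_{k+1})\le F(x_k)-c_1\sigma_k,\qquad c_2\sigma_k\le\|s_k\|^2\le c_3\sigma_k.\tag{1.1}$$

Our convergence proof uses no other property of the line search.

### 1.2. L-BFGS with a memory schedule

The BFGS update by the $j$th pair is
$$U_j(H)=V_j^THV_j+\frac{s_js_j^T}{y_j^Ts_j},\qquad V_j=I-\frac{y_js_j^T}{y_j^Ts_j}.$$
It requires $y_j^Ts_j>0$, which is automatic if $F$ is strictly convex.

A *schedule* is a nondecreasing sequence of integers with $\ell_0=0$ and $\ell_k\le k-1$ for $k\ge1$. Given initial matrices $\Gamma_k$, set
$$H_{k,\ell_k}=\Gamma_k,\qquad H_{k,j+1}=U_j(H_{k,j}),\qquad H_k=H_{k,k}.\tag{1.2}$$
Thus the $\ell_k$ oldest pairs have been discarded. BFGS corresponds to $\ell_k=0$ with constant $\Gamma_k$, and L-BFGS with memory $m$ to $\ell_k=\max(0,k-m)$. As in [3, Th. 3.4], the initial matrices may vary.

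**Assumption 1.2.** *The $\Gamma_k$ are symmetric, and $\gamma_1I\preceq\Gamma_k\preceq\gamma_2I$ for some constants $0<\gamma_1\le\gamma_2$.*

Section 2 gives three algebraic lemmas. Section 3 proves convergence when $\ell_k=O(k^\theta)$, with $\theta<1/2$ if $n=2$ and $\theta<1/(6n)$ otherwise. Section 4 constructs a counterexample for every schedule with eventually $\ell_k\ge k^\theta$, $\theta>1/2$. We know of no earlier result that locates such a threshold.

The use of traces and determinants comes from [8]. Sums of $1/(g_k^TH_kg_k)$ are also central in [11]. Removing the gradient direction from $H_k$, as in (2.3), is a device from the theory of exact line searches (see [9]). The starting point of the counterexample is found by a shooting argument in the spirit of Ważewski [10].

## 2. Properties of the update

We consider an infinite run with $g_k\ne0$ and $y_k^Ts_k>0$, under assumptions 1.1 and 1.2 and (1.1). Define
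$$p_k=s_k/\sigma_k,\qquad a_k=y_k^Tp_k,\qquad \Pi_k=I+p_kg_k^T.$$
Then $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=a_k-1$ and $\Pi_kp_k=0$. By (1.1) and convexity,
$$\sum_k\sigma_k<\infty,\quad c_2\le\sigma_k\|p_k\|^2\le c_3,\quad 0<a_k\le Lc_3,\quad \|y_k\|^2\le L\,y_k^Ts_k.\tag{2.1}$$
For $B=H^{-1}$ and $B_+=U_k(H)^{-1}$, the classical formulas are
$$B_+=B-\frac{Bp_kp_k^TB}{p_k^TBp_k}+\frac{y_ky_k^T}{y_k^Ts_k}\preceq B+LI,\qquad \frac{\det B_+}{\det B}=\frac{a_k}{\sigma_k\,p_k^TBp_k}.\tag{2.2}$$

**Lemma 2.1.** *Comparison of matrices*

*(a) If $c\ge1$ and $H\preceq cH'$ as quadratic forms on $s_k^\perp$, then $U_k(H)\preceq c\,U_k(H')$.*

*(b) $H_{k,j}^{-1}\preceq(\gamma_1^{-1}+Lj)I$.*

*(c) If $k\le i$ and $j\ge\ell_i$, then $H_{i,j}\preceq\gamma_2(\gamma_1^{-1}+L\ell_i)H_{k,j}$.*

*Proof.* The range of $V_k$ is $s_k^\perp$, which gives (a). Part (b) follows from (2.2). It gives (c) for $j=\ell_i$, and (a) extends this to larger $j$. □

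To a positive definite $H$ and a vector $g\ne0$ we attach
$$h=g^THg,\qquad p=-Hg/h,\qquad N=H-h\,pp^T.\tag{2.3}$$
We have $Ng=0$ and $w^TNw=\min_t(w-tg)^TH(w-tg)$. Hence $N\succeq0$, and $N$ is monotone in $H$. For $(H_k,g_k)$, these quantities are $h_k$, the vector $p_k$ above, and $N_k$.

**Lemma 2.2.** *Let $B=H^{-1}$. If $g^T\delta=0$, then $\|\delta\|^2\le(\operatorname{tr}N)\,\delta^TB\delta$. If $g^Tw=-1$, then*
$$\|w-p\|^2\le(\operatorname{tr}N)\,(w^TBw-1/h).\tag{2.4}$$

*Proof.* Since $Bp=-g/h$, we have $p^TB\delta=0$, so $\delta=NB\delta$. Therefore
$$\|\delta\|^2\le\|N\|\,(B\delta)^TN(B\delta)=\|N\|\,\delta^TB\delta .$$
For $\delta=w-p$, we have $\delta^TB\delta=w^TBw-1/h$. □

The next identity holds whether or not $H$ generated the step $s_k$.

**Lemma 2.3.** *Balance identity*

*Let $(h,p,N)$ be attached to $(H,g_k)$, and $(h_+,p_+,N_+)$ to $(U_k(H),g_{k+1})$. Then*
$$N_++h_+(p_+-p_k)(p_+-p_k)^T=\Pi_kH\Pi_k^T+a_k\sigma_k\,p_kp_k^T,\tag{2.5}$$
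$$\Pi_kH\Pi_k^T=N+h(p-p_k)(p-p_k)^T.\tag{2.6}$$

*Proof.* Identity (2.6) follows from $\Pi_kN=N$ and $\Pi_kp=p-p_k$. In the same way, the left side of (2.5) equals $\Pi'U_k(H)\Pi'^T$, where $\Pi'=I+p_kg_{k+1}^T$. Now $\Pi'p_k=a_kp_k$ and $V_k^T=I-p_ky_k^T/a_k$, so $\Pi'V_k^T=\Pi_k$. Finally, $s_ks_k^T/y_k^Ts_k=(\sigma_k/a_k)p_kp_k^T$. □

## 3. Convergence analysis

Let $\theta_2=1/2$, and $\theta_n=1/(6n)$ for $n\ge3$. Suppose that $\ell_k=O(k^\theta)$ with $\theta<\theta_n$. After increasing $\theta$ within this range, we may assume that $\theta>0$ and that $\ell_k<k^\theta$ for large $k$.

We argue by contradiction, and assume until theorem 3.1 that
$$\inf_k\|g_k\|>0.\tag{3.1}$$
Since $p_k^Ts_k\ge c_2$, the iterates can remain bounded only if the total variation of $(p_k)$ grows at least linearly. We shall show that it grows more slowly.

The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on the run but not on the indices. Put $\tau_k=1+\operatorname{tr}N_k$. Inequality (2.4) with $w=-g_k/\|g_k\|^2$ and lemma 2.1(b) give
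$$\|p_k\|^2\lesssim k\tau_k\qquad(k\ge1).\tag{3.2}$$
For large $K$, set
$$q=\lceil K^\theta\rceil>\ell_K,\qquad \Lambda=\log(K\tau_q),\qquad \mathcal V=\sum_{q<k<K}\|p_{k+1}-p_k\|.$$

### 3.1. Two enclosing sequences

Let $q\le k\le K$. By lemma 2.1, there is a constant $C\ge1$ such that
$$(Cq)^{-1}I\preceq H_{k,q}\preceq Cq\,H_q.$$
On $s_q^\perp$, the form $H_q$ equals $N_q$, and $N_q\preceq\tau_qI$. Start two sequences from
$$\underline H_q=(Cq)^{-1}I,\qquad \overline H_q=Cq\tau_qI,$$
and update them by $U_q,U_{q+1},\dots$, discarding nothing. With $\omega=C^2q^2\tau_q$, lemma 2.1(a) gives
$$\underline H_k\preceq H_k\preceq\overline H_k\preceq\omega\underline H_k\qquad(q<k\le K).\tag{3.3}$$
Write $\underline B_k,B_k,\overline B_k$ for the respective inverses. Attach $(\underline h_k,\underline p_k,\underline N_k)$ to $(\underline H_k,g_k)$, and put $T_k=\operatorname{tr}\underline N_k$. By (2.2), (2.5) and (3.2),
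$$\|\underline B_k\|\lesssim K\quad(q\le k\le K),\qquad T_{q+1}\lesssim\tau_q.\tag{3.4}$$

**Lemma 3.1.** *For $q<k\le K$, let $\chi_k=h_k\,p_k^T\underline B_kp_k$. Then*
$$1\le\underline h_k\,p_k^T\underline B_kp_k\le\chi_k,\qquad \prod_{q<k\le K}\chi_k\le\omega^{n-1}.$$

*Proof.* The first two inequalities follow from (2.4) and (3.3). Let $Q_k=\det\overline H_k/\det\underline H_k$. By lemma 2.1(a), $Q_k\ge1$ for all $k\ge q$. By (2.2),
$$\frac{Q_{k+1}}{Q_k}=\frac{p_k^T\overline B_kp_k}{p_k^T\underline B_kp_k}.$$
Hence $Q_{q+1}=\omega^{n-1}$. For $q<k\le K$ this ratio is at most $1/\chi_k$, because $p_k^T\overline B_kp_k\le p_k^TB_kp_k=1/h_k$. □

**Lemma 3.2.** *Two sums*
$$S:=\sum_{q<k\le K}\frac1{\underline h_k}\lesssim K\Lambda,\qquad A:=\sum_{q\le k<K}a_k\lesssim\sqrt K\,\Lambda.$$

*Proof.* Let $\eta_k=\|\underline B_kp_k\|^2/p_k^T\underline B_kp_k$. Taking traces in (2.2) gives $\sum_{q<k\le K}\eta_k\lesssim K$. We claim that
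$$1/\underline h_k\lesssim\eta_k+K\log\chi_k.\tag{3.5}$$
If $\chi_k\ge2$, this follows from (3.1) and (3.4). Otherwise let $E=\underline B_k-B_k\succeq0$. Then
$$\|E\|\lesssim K,\qquad p_k^TEp_k=\frac{\chi_k-1}{h_k},\qquad -\frac{g_k}{h_k}=\underline B_kp_k-Ep_k.$$
Therefore
$$\frac{\|g_k\|^2}{h_k^2}\le\frac{2\eta_k\chi_k}{h_k}+\frac{2\|E\|(\chi_k-1)}{h_k}.$$
Since $1/\underline h_k\le\chi_k/h_k\le2/h_k$, we obtain (3.5). Summing it and using lemma 3.1 gives the bound on $S$.

To bound $A$, put
$$t_k=\sigma_k/\underline h_{k+1},\qquad R_k=a_k/t_k,\qquad D_k=\underline h_k\det\underline B_k.$$
The number $D_k$ is $\|g_k\|^2$ times the determinant of the form $\underline B_k$ on $g_k^\perp$. So (3.4) and lemma 2.2 give $D_K\lesssim K^{n-1}$ and $1/D_{q+1}\lesssim\tau_q^{n-1}$. By (2.2) and lemma 3.1, $R_k\le\chi_kD_{k+1}/D_k$. Hence
$$\sum_{q<k<K}\log R_k\lesssim\Lambda.$$

From $\underline H_{k+1}\succeq s_ks_k^T/y_k^Ts_k$ we get $R_k\ge(1-a_k)^2$. Thus
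$$\sqrt{R_k}\,(1+\sqrt{t_k})\ge|1-a_k|+\sqrt{a_k}\ge1,$$
and so $\log R_k+2\sqrt{t_k}\ge0$. If $R_k\ge e$, then $a_k\le Lc_3\log R_k$. If $R_k<e$, then $a_k=\sqrt{a_kR_kt_k}\lesssim\sqrt{t_k}$. In both cases
$$a_k\lesssim\log R_k+3\sqrt{t_k}.$$
Finally, $\sum_{q<k<K}\sqrt{t_k}\le(S\sum_k\sigma_k)^{1/2}\lesssim\sqrt{K\Lambda}$, and $a_q\le Lc_3$. □

### 3.2. Variation of the directions

**Property 3.1.** *Any dimension*

*With $W=\omega^n(\tau_q+A)$,*
$$\tau_K\lesssim W,\qquad \mathcal V^2\lesssim SW.\tag{3.6}$$

*Proof.* By (2.4) and lemma 3.1,
$$\underline h_k\|p_k-\underline p_k\|^2\le(\chi_k-1)T_k\qquad(q<k\le K).\tag{3.7}$$
Taking traces in lemma 2.3 then gives
$$T_{k+1}+\underline h_{k+1}\|\underline p_{k+1}-p_k\|^2\le\chi_kT_k+c_3a_k\qquad(q<k<K).\tag{3.8}$$
Let $Z=T_{q+1}+c_3A\lesssim\tau_q+A$. By induction, $T_k\le Z\prod_{q<j<k}\chi_j$ for $q<k\le K$. By telescoping,
$$T_K\le\omega^{n-1}Z,\qquad \sum_{q<k\le K}(\chi_k-1)T_k\le\omega^{n-1}Z.$$
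Since $N_K\preceq\omega\underline N_K$, the bound on $\tau_K$ follows. Summing (3.7) and (3.8) gives
$$\sum_{q<k<K}\underline h_{k+1}\left(\|\underline p_{k+1}-p_k\|^2+\|p_{k+1}-\underline p_{k+1}\|^2\right)\le3\omega^{n-1}Z.$$
The triangle and Cauchy–Schwarz inequalities give the bound on $\mathcal V$. □

**Property 3.2.** *Two variables*

*If $n=2$, then (3.6) holds with $W=q(\tau_q+A)$.*

*Proof.* Put $\phi_k(H)=\operatorname{tr}(\Pi_kH\Pi_k^T)$. The range of $\Pi_k^T$ is the line $s_k^\perp$. So $\phi_k(H)$ is a fixed positive multiple of the value of the form $H$ at a unit vector of this line. This line is also the range of $V_k$, so $V_k^THV_k$ equals $\phi_k(H)$ times a fixed positive semidefinite matrix. Hence
$$\phi_{k+1}(U_k(H))=\Phi_k(\phi_k(H)),$$
where $\Phi_k$ is an affine function with nonnegative coefficients, independent of $H$.

For $q\le k<K$, define
$$\mu_k=\phi_k(H_{k+1,k}),\qquad m_k=\max_{k<i\le K}\phi_k(H_{i,k}),$$
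and let $m_K=\operatorname{tr}N_K=\phi_K(H_K)$. Then $m_{k+1}\le\Phi_k(m_k)$. Lemma 2.1(c) gives
$$1\le m_k/\mu_k\lesssim q,\qquad m_q\lesssim q\tau_q.$$
Lemma 2.3, applied to $H_{k+1,k}$, gives
$$\Phi_k(\mu_k)=\operatorname{tr}N_{k+1}\le\mu_k+c_3a_k-h_{k+1}\|p_{k+1}-p_k\|^2.$$
Since $\Phi_k(m_k)\le(m_k/\mu_k)\Phi_k(\mu_k)$, there is a constant $C'$ such that
$$m_{k+1}+h_{k+1}\|p_{k+1}-p_k\|^2\le m_k+C'qa_k.$$
Sum over $q\le k<K$. This bounds $\tau_K$, and the Cauchy–Schwarz inequality bounds $\mathcal V$ because $h_{k+1}\ge\underline h_{k+1}$. □

### 3.3. Convergence of L-BFGS

**Theorem 3.1.** *Let assumptions 1.1 and 1.2 hold. Consider an infinite run of (1.2) with $y_k^Ts_k>0$, whose steps satisfy (1.1), as MM steps do. Suppose that $\ell_k=O(k^\theta)$, where*
$$\theta<\tfrac12\ \text{ if }n=2,\qquad \theta<\tfrac1{6n}\ \text{ if }n\ge3.$$
*Then $F(x_k)\to\min F$ and $g_k\to0$. If $F$ is strictly convex, $x_k$ converges to its minimizer.*

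*Proof.* Assume (3.1). Take $W$ from property 3.2 if $n=2$, and from property 3.1 otherwise. Put $\lambda_K=\log\tau_K/\log K$.

We first show that $\lambda_K$ is bounded. By lemma 3.2, $\tau_K\lesssim W\lesssim K^{2n+2}\tau_q^{\,r}$, where $r=1$ if $n=2$ and $r=n+1$ otherwise. Since $r\theta<1$, there are constants $C$ and $\vartheta<1$ such that $\lambda_K\le C+\vartheta\lambda_q$ for large $K$. As $q<K$, boundedness follows by induction. In particular, $\Lambda\lesssim\log K$.

Let $\lambda=\limsup\lambda_K$. Then
$$\lambda\le\limsup_{K\to\infty}\frac{\log W}{\log K}\le\Psi(\lambda),\qquad
\Psi(\lambda)=\max(\theta\lambda,\tfrac12)+\begin{cases}\theta,&n=2,\\ n\theta(2+\lambda),&n\ge3.\end{cases}$$
The condition on $\theta$ gives $\Psi(1)<1$. If $\lambda\ge1$, then $\Psi(\lambda)\le\lambda\Psi(1)<\lambda$, which is impossible. So $\lambda<1$ and $\Psi(\lambda)\le\Psi(1)<1$. By (3.6), lemma 3.2 and (3.2), we obtain $\mathcal V=o(K)$ and $\|p_{q+1}\|=o(K)$.

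Summation by parts now gives
$$c_2(K-q)\le\sum_{q<k\le K}p_k^Ts_k=p_{q+1}^T(x_{K+1}-x_{q+1})+\sum_{q<k<K}(p_{k+1}-p_k)^T(x_{K+1}-x_{k+1}).$$
The right side is at most $\operatorname{diam}(\mathcal L_0)(\|p_{q+1}\|+\mathcal V)=o(K)$, a contradiction.

Hence $\liminf\|g_k\|=0$. By compactness and convexity, the decreasing sequence $F(x_k)$ tends to $\min F$. Every cluster point is therefore a minimizer, and the other claims follow. □

## 4. A counterexample with a logarithmic barrier

The notation of this section is independent of that of sections 2 and 3.

**Assumption 4.1.** *There are $\theta\in(1/2,1)$ and $k_0\ge1$ such that $\ell_k\ge k^\theta$ for $k\ge k_0$. Moreover, $\Gamma_0=I$ and one of the following holds:*

- *each $\Gamma_k$ is a continuous function of $(x_j,g_j)_{j\le k}$, and assumption 1.2 holds;*
- *$\Gamma_{k+1}=(s_k^Ty_k/y_k^Ty_k)\,I$, the usual scaling of [7].*

### 4.1. The criterion and its tangent majorant

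Fix $\delta\in(0,1/8]$. Let $\rho$ be a $C^\infty$ convex function on $\mathbb R^2$ with $\rho(x)=\|x\|$ for $\|x\|\ge\delta$. For instance, convolve $t\mapsto\max(|t|,\delta/2)$ with an even mollifier supported in $[-\delta/4,\delta/4]$, and evaluate the result at $\|x\|$. For $x=(u,v)$ with $v>-1$, let
$$F(u,v)=P(u,v)-\log(1+v),\qquad P(u,v)=\rho(u+1,v)+\rho(u-1,v)+2v.\tag{4.1}$$
This criterion is convex and $C^\infty$, and its level sets are compact. Let $L_P$ be the Lipschitz constant of $\nabla P$.

For $u\in[1/4,3/4]$, we have $\nabla F(u,0)=(0,1)^T$. With $\rho_\pm=((1\pm u)^2+v^2)^{1/2}$,
$$F_{uu}=\frac{v^2}{\rho_+^3}+\frac{v^2}{\rho_-^3},\qquad F_{uv}=v\left(\frac{1-u}{\rho_-^3}-\frac{1+u}{\rho_+^3}\right),\qquad F_{vv}=\frac{(1+u)^2}{\rho_+^3}+\frac{(1-u)^2}{\rho_-^3}+\frac1{(1+v)^2}.$$
Write $X\asymp Y$ if $cY\le X\le CY$ for positive constants $c,C$. For $u\in[1/4,3/4]$ and small $v\ge0$,
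$$0\le F_u=O(v^2),\quad F_v=1+O(v),\quad F_{uu}=O(v^2),\quad F_{uv}\asymp v,\quad F_{vv}\asymp1.\tag{4.2}$$

We use the majorant of [3, Th. 4.1], with curvature $M\|d\|^2$ for $P$, where $M\ge\max(L_P,4)$. Only *downward* directions, whose second component is negative, will occur. For these, the coefficient of [3, Prop. 4.2] equals $1/(\bar\alpha-\alpha^j)$. The majorant is then the quadratic majorant of $P$ plus the barrier itself.

**Lemma 4.1.** *Let $v\ge0$, and let $d$ be a downward unit vector with $\varsigma=-\nabla F(x)^Td\in(0,2]$. Then $\alpha^0\le\dots\le\alpha^J$ and*
$$\varsigma/(2M)\le\alpha^J\le J\varsigma/M.$$

*Proof.* The majorant has curvature at least $M$, and its derivative is at least $f'$ to the right of $\alpha^j$. By induction and convexity, $-\varsigma\le f'(\alpha^j)\le0$ and $0\le\alpha^{j+1}-\alpha^j\le\varsigma/M$. For $\alpha\in[0,\varsigma/M]$ the second coordinate is at least $-1/2$. There the first majorant has curvature at most $M+4\le2M$, so $\alpha^1\ge\varsigma/(2M)$. □

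### 4.2. Properties of the iterates

We start from $x_0=(1/2,v_0)$, with $0<v_0\le\varepsilon$. When $d_k$ is downward, write it as a positive multiple of $(\xi_k,-1)^T$, and set
$$r_k=2+\xi_k,\qquad z_k=u_k+v_k\xi_k.$$
The $k$th search line meets the axis $v=0$ at $(z_k,0)$, and
$$z_{k+1}-z_k=v_{k+1}(r_{k+1}-r_k).\tag{4.3}$$
Call $k$ *regular* if, for all $j\le k$, we have $v_j>0$, $d_j$ is downward and $z_j\le1/2+\varepsilon$. For small $\varepsilon$, (4.2) gives $\xi_0\in[-1,0]$, so $0$ is regular.

**Property 4.1.** *One iteration*

*There are $\varepsilon\in(0,1/8]$ and $D\ge1$, depending only on $J,\gamma_1,\gamma_2$, such that the following holds for every regular $k$.*

*(a) We have $1\le r_0\le\dots\le r_k$, $\ v_kr_k\le4\varepsilon$, $\ u_k\in[1/4,3/4]$, and*
$$\frac1{DMr_k^2}\le v_k-v_{k+1}\le\frac D{Mr_k^2}.\tag{4.4}$$

*(b) If also $v_{k+1}>0$, then $y_k^Ts_k>0$, $d_{k+1}$ is downward, and*
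$$v_k\,r_{\ell_{k+1}}^2/D\le r_{k+1}-r_k\le r_k.\tag{4.5}$$

*Proof.* We use induction on $k$. The implied constants below are independent of $k$, $M$, $D$, the schedule and the small number $\varepsilon$.

*Proof of (a).* By (b) at earlier indices, $-1\le\xi_0\le\dots\le\xi_k$. Hence $u_k\ge1/2-\varepsilon$. Thus $v_k\xi_k=z_k-u_k\le2\varepsilon$, and $v_kr_k\le4\varepsilon$. Both $u_k$ and $z_k$ lie within $2\varepsilon$ of $1/2$. So (4.2) applies between $x_k$ and $(z_k,0)$.

At $x_k$ we have $F_v-\xi_kF_u\in[1/2,2]$. Since $1+\xi_k^2\asymp r_k^2$, lemma 4.1 gives (4.4).

*The secant pairs.* Assume now that $v_{k+1}>0$. For $j\le k$, let $G$ be the mean Hessian on $[x_j,x_{j+1}]$. The update is unchanged when $s_j$ and $y_j$ are divided by $v_j-v_{j+1}$. So we may use
$$\hat s_j=(\xi_j,-1)^T,\qquad \hat y_j=G\hat s_j=-b_j(e_j,1)^T,$$
where $b_j=G_{vv}-\xi_jG_{uv}$ and $b_je_j=G_{uv}-\xi_jG_{uu}$. The mean height of the segment lies in $[v_j/2,v_j]$. By (4.2) and (a),
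$$b_j\asymp1,\qquad e_j\asymp v_j,\qquad t_j:=1-e_j\xi_j=1+O(\varepsilon).$$
In particular, $\hat y_j^T\hat s_j=b_jt_j>0$. The usual scaling factor equals $t_j/(b_j(1+e_j^2))\asymp1$, so it also satisfies assumption 1.2 here, with absolute constants.

*The matrix.* Put $w_j=(1,\xi_j)^T$ and $\zeta_j=(1,-e_j)^T$. The matrix $V_j$ fixes $w_j$ and annihilates $\hat y_j$, so $V_j=w_j\zeta_j^T/t_j$. Let $i=\ell_{k+1}$, and $\kappa_j=w_j^TH_{k+1,j}w_j$ for $i\le j\le k$. Then
$$H_{k+1,j+1}=\frac{\kappa_j}{t_j^2}\zeta_j\zeta_j^T+\frac{\hat s_j\hat s_j^T}{b_jt_j}.\tag{4.6}$$
With $\Delta_j=r_{j+1}-r_j$, this gives
$$\kappa_i\asymp r_i^2,\qquad \kappa_{j+1}=\Big(1-\frac{e_j\Delta_j}{t_j}\Big)^2\kappa_j+\frac{\Delta_j^2}{b_jt_j}\quad(i\le j<k).$$
By (4.3) and $0\le\Delta_j\le r_j$,
$$\sum_{j<k}v_j\Delta_j\le z_k-z_0+\sum_{j<k}(v_j-v_{j+1})r_j=(z_k-z_0)+(u_k-u_0)+2(v_0-v_k)\le6\varepsilon.$$
For small $\varepsilon$, every product of consecutive factors $(1-e_j\Delta_j/t_j)^2$ therefore lies in $[1/2,1]$. Also $\sum_{j<k}\Delta_j^2\le r_k^2$. Hence, for constants $c,C>0$,
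$$c\,r_i^2\le\kappa_k\le C\,r_k^2.\tag{4.7}$$

*The new direction.* The gradient $g_{k+1}$ is a positive multiple of $(\varphi,1)^T$, where $0\le\varphi=O(v_k^2)$. In particular, $\varphi\le e_k/2$. By (4.6), $d_{k+1}$ is a positive multiple of
$$\hat s_k+\lambda\zeta_k=(\xi_k+\lambda,\,-1-\lambda e_k)^T,\qquad \lambda=\frac{\kappa_kb_k(e_k-\varphi)}{t_k(1-\xi_k\varphi)}\asymp\kappa_kv_k.$$
It is downward. Since $\lambda e_k=O(\varepsilon^2)$,
$$r_{k+1}-r_k=\frac{\lambda t_k}{1+\lambda e_k}\asymp\kappa_kv_k.$$
By (4.7), this gives the lower bound in (4.5). It also gives the upper bound $O(\varepsilon r_k)$, which is at most $r_k$ for small $\varepsilon$. □

We now fix $\varepsilon$ and $D$. The exponent $1/2$ enters in the next statement.

**Property 4.2.** *Location of a crossing*

*If $M$ is large enough, independently of $v_0$, then $z_K\le1/2+\varepsilon/2$ whenever $K$ is regular and $v_{K+1}\le0$.*

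*Proof.* Put $R_k=Mr_k$. Let $i\ge k_0$ with $3i\le K$. Summing (4.4) over $[2i,3i)$ and (4.5) over $[i,2i)$ gives
$$v_{2i}\ge\frac i{DMr_{3i}^2},\qquad r_{3i}\ge\frac{i\,v_{2i}\,r^2_{\lceil i^\theta\rceil}}D.$$
Therefore
$$R_{3i}^3\ge i^2R^2_{\lceil i^\theta\rceil}/D^2.\tag{4.8}$$

Let $\beta=2/(3-2\theta)$. Then $2+2\theta\beta=3\beta$, and $\beta>1$ because $\theta>1/2$. Let $c=\min\{(3k_0)^{-\beta},\,5^{-3\beta}D^{-2}\}$. We claim that $R_k\ge ck^\beta$ for $k\le K$.

For $k<3k_0$, this follows from $R_k\ge1$. Otherwise take $i=\lfloor k/3\rfloor\ge k/5$. By monotonicity, (4.8) and induction,
$$R_k^3\ge c^2i^{3\beta}/D^2\ge c^3k^{3\beta}.$$

Since $v_K\le v_K-v_{K+1}$, we deduce
$$z_K-\tfrac12\le\sum_{k\le K}(v_k-v_{k+1})r_k\le D\sum_{k\ge0}\frac1{\max(M,ck^\beta)}.$$
The last sum tends to $0$ as $M\to\infty$, by dominated convergence. □

### 4.3. Choice of the starting point

**Theorem 4.1.** *Let $J\ge1$, and let assumption 4.1 hold. For every sufficiently large $M$, there is a starting point from which (1.2), applied to (4.1) with the MM line search of section 4.1, converges to a point $\bar x$ with $\nabla F(\bar x)=(0,1)^T$. Along this run, $y_k^Ts_k>0$, assumption 1.2 holds and the majorants are admissible.*

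*The same run occurs for a strictly convex $C^\infty$ criterion with the same barrier and compact level sets.*

*Proof.* By property 4.1(b), the first nonregular index $K+1$, if there is one, is of one of two kinds:

- $v_{K+1}\le0$;
- $v_{K+1}>0$ and $z_{K+1}>1/2+\varepsilon$.

Let $\mathcal C$ and $\mathcal E$ be the corresponding disjoint sets of values $v_0\in(0,\varepsilon]$.

*Both sets are relatively open.* Being a downward descent direction and having $y_j^Ts_j>0$ are open conditions. Each MM sub-iterate is a simple root of a smooth equation. So the finitely many iterates and directions involved depend continuously on $v_0$. This shows that $\mathcal E$ is open.

Take a point of $\mathcal C$, with its index $K$. By (4.3) and property 4.2, nearby runs have $K$ regular and $z_K<1/2+3\varepsilon/4$. For such a run, either $v_{K+1}\le0$, or $v_{K+1}$ is positive and arbitrarily small. In the second case, (4.3) and (4.5) show that $K+1$ is regular and $r_{K+1}\le2r_K$. Then (4.4) gives $v_{K+2}<0$. Thus $\mathcal C$ is open.

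*The set $\mathcal C$ is nonempty and does not contain $\varepsilon$.* By (4.4), it contains every $v_0\le1/(4DM)$. Now let $v_0=\varepsilon$. If $k$ is regular and $v_k\ge\varepsilon/2$, then (4.5) gives $r_j\ge1+j\varepsilon/(2D)$ for $j\le k$. Hence, for large $M$,
$$v_0-v_{k+1}\le\frac DM\Big(1+\frac{2D}\varepsilon\Big)\le\frac\varepsilon2.$$
By induction, $v_{k+1}\ge\varepsilon/2$ for every regular $k$. So $\varepsilon\notin\mathcal C$.

*The limit.* As $(0,\varepsilon]$ is connected, some $v_0$ belongs to neither set. For this value every index is regular. The decreasing sequence $v_k$ tends to $0$, since otherwise (4.5) would contradict $v_kr_k\le4\varepsilon$. The sequence $u_k-v_k$ is bounded, and it is nondecreasing because $\xi_k\ge-1$. Hence $x_k\to\bar x=(\bar u,0)$ with $\bar u\in[1/4,3/4]$, and $\nabla F(\bar x)=(0,1)^T$.

All sub-iterates have $v>0$. So the curvatures of the majorants at their points of tangency lie between $M\|d_k\|^2$ and $(M+1)\|d_k\|^2$.

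*Strict convexity.* At every point, at least one of the two distances in (4.1) is not smoothed. The kernel of its Hessian is spanned by $(u\pm1,v)$, while that of the barrier is spanned by $(1,0)$. So $\nabla^2F\succ0$ off the axis.

The convex hull $\mathcal K$ of the iterates and $\bar x$ is compact, and it meets the axis only at $\bar x$. By separation, there are countably many affine functions $A_i$, nonpositive on $\mathcal K$, such that the sets $\{A_i>0\}$ meet the axis and cover all of it except $\bar x$. Each satisfies $\partial_uA_i\ne0$.

Let $\pi$ be the smooth function that vanishes on $(-\infty,0]$ and has $\pi''(t)=e^{-1/t}$ for $t>0$. Put $\psi=\sum_i\epsilon_i\,\pi\circ A_i$, with $\epsilon_i>0$ small enough that $\psi$ is $C^\infty$ and $\nabla^2\psi\preceq I$. The Hessian of $F+\psi$ is positive definite except at $\bar x$, so $F+\psi$ is strictly convex. Its level sets are compact because $\psi\ge0$.

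For $M\ge L_P+1$, the curvature $M$ is still valid for $P+\psi$. Both $\psi$ and $\nabla\psi$ vanish on $\mathcal K$, which contains all sub-iterates by lemma 4.1. The run is therefore unchanged. □

**Remark 1.** The failure on (4.1) does not require an overestimated Lipschitz constant. Apart from $M\ge L_P$, the conditions on $M$ do not involve $\delta$, and $L_P\ge1/\delta$. For small $\delta$ one may therefore take $M=L_P$.

**Remark 2.** When the $\Gamma_k$ are multiples of the identity, the example extends to every $n\ge2$. Add $\frac12\|x'\|^2$ in the remaining variables $x'$, and start from $x'=0$.

## 5. Conclusion

Table 1 summarizes the results for the MM line search with a fixed $J$, on strictly convex criteria under assumptions 1.1 and 1.2.

| Dimension | Convergence whenever $\ell_k=O(k^\theta)$ | Counterexample whenever eventually $\ell_k\ge k^\theta$ |
|---|---|---|
| $n=2$ | $\theta<1/2$ | $\theta>1/2$ |
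| $n\ge3$ | $\theta<1/(6n)$ | $\theta>1/2$ |

*Table 1: Results of theorems 3.1 and 4.1. The counterexamples cover $\Gamma_k=I$ and the usual scaling.*

Strong convexity can thus be weakened to strict convexity in the BFGS theorem of [3], but not in its L-BFGS theorem, for any fixed memory. Even keeping all but about $k^{0.51}$ of the first $k$ pairs does not ensure convergence.

For two variables, the critical exponent is exactly $1/2$. We have not decided the case $\ell_k\asymp\sqrt k$, nor found the critical exponent for $n\ge3$. Theorem 4.1 provides particular starting points, and does not assert failure on an open set.
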